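# Optimal Rates for Contextual Bandits with User-Triggered Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits in which a user who rejects a suggestion supplies the desired action, and the learner must maximize reward subject to a constraint on its supervised loss. With $K$ actions, $N$ policies, $T$ rounds and $L=\ln(NT)$, the best known bound on reward regret and constraint violation is $O(T^{2/3}(KL)^{1/3})$. We improve it to $O(T^{2/3}L^{1/3}+\sqrt{KTL})$ with an oracle-efficient algorithm, and prove a matching lower bound for large policy classes. We also determine how the optimal rate depends on the agreement between the two signals and on the user's tolerance for mistakes, and we quantify the cost of not knowing these parameters.

## 1 Introduction

Suppose that a keyboard proposes the next word of a message. If the writer accepts it, the system observes a reward. If the writer types something else, the system learns the intended word. Such corrections are informative, but they form a biased sample, because the writer decides when to make them. The system can obtain an unbiased label by proposing nothing, and it then forgoes that round's reward.

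Agarwal, Gentile and Marinov (2023), henceforth AGM, formalized this interaction as *contextual bandits with user-triggered supervision* (CBUS). Their main theorem gives $T^{2/3}$ regret for an explore-first algorithm, EFBO, and they show that this exponent is necessary. Their results leave the dependence on the other parameters open.

We show that the number of actions does not belong in the $T^{2/3}$ term. The table gives bounds on the larger of reward regret and constraint violation. Here $\nu$ is the largest loss that the user accepts without a correction, and factors of $\ln T$ are omitted from the middle column.

| Regime | AGM | This paper |
|---|---|---|
| General | $T^{2/3}(KL)^{1/3}$ | $T^{2/3}L^{1/3}+\sqrt{KTL}$ |
| Aligned signals | $T^{2/3}(K+L)^{1/3}$ | $T^{2/3}L^{1/3}$ |
| Tolerance $\nu$ | Row 1, or $K\sqrt{TL}+\nu T^{3/4}+\sqrt{\nu L}\,T^{5/8}$ by enumerating policies | $(\nu T)^{2/3}L^{1/3}+\sqrt{KTL}$ |

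We know of no improvement on AGM's bounds since their paper. Three neighboring lines of work supply some of our tools: oracle-efficient contextual bandits, regret trade-offs between comparators, and lower bounds for bandits with expert advice. Appendix A describes what we take from each.

**Our Contributions.**

1. *Lower bound:* We bound the trade-off between reward and fidelity in terms of the horizon, the numbers of actions and policies, the similarity of the signals, and the tolerance. The bound holds for arbitrary learners.
2. *Efficient and optimal algorithm:* We improve AGM's main theorem and obtain the minimax rate for large policy classes. The algorithm also exploits a small tolerance through an optimization oracle, addressing a computational question that AGM raise.
3. *Unknown tolerance:* AGM ask for algorithms that adapt to $\nu$. We show that adaptation has an unavoidable price and give an algorithm that nearly attains it.

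## 2 Problem Setting and a Sharper Lower Bound

### 2.1 The CBUS protocol

The learner is given a class $\Pi$ of $N\ge2$ policies mapping contexts to $K$ actions, a loss $\Delta(a,a';x)\in[0,1]$, a slack $\epsilon\ge0$ and a horizon $T\ge2$. We omit $x$ from $\Delta$ when it is clear.

Each round brings an i.i.d. draw of a context $x$, a desired action $\bar a$, and a reward $r(a)\in[0,1]$ and flag $\xi(a)\in\{0,1\}$ for every action $a$. If $\xi(a)=1$, then $r(a)=0$.

In round $t$ the learner uses its history and internal randomness to choose a rule $p_t$, which is any map from contexts to distributions over actions. It sees $x_t$, plays $a_t\sim p_t(\cdot|x_t)$, and observes the reward $r_t$ and flag $\xi_t$ of that action. It sees $\bar a_t$ exactly when $\xi_t=1$.

Let $R(p)$ be the expected reward of a rule $p$, and let $C(p)=\mathbb E\,\Delta(a,\bar a;x)$ be its expected loss. We regard policies and distributions over policies as rules. Put $C_{\min}=\min_{\pi\in\Pi}C(\pi)$, and let $\pi^*$ maximize $R$ among the policies with $C(\pi)\le C_{\min}+\epsilon$. Define
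$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(R(\pi^*)-R(p_t)\big),\qquad \mathrm{Vio}=\mathbb E\sum_{t=1}^T\big[C(p_t)-C_{\min}-\epsilon\big]_+ .$$
AGM's constraint regret $\mathrm{Reg}_c=\mathbb E\sum_t(C(p_t)-C(\pi^*))$ is at most $T\epsilon+\mathrm{Vio}$.

Like EFBO, our algorithm searches $\Pi$ through an oracle that maximizes $\sum_u f_u(\pi(x_u))$ for given contexts $x_u$ and vectors $f_u\in\mathbb R^K$.

### 2.2 Assumptions and min-max rates

The following conditions are those of AGM.

**Assumption 1 (Revealing action).** A known action $a_0$ always has $\xi(a_0)=1$.

**Assumption 2 (Tolerance $\nu\in[0,1]$).** Either $\nu=1$, or both of the following hold: each $\Delta(\cdot,\cdot;x)$ is symmetric and satisfies the triangle inequality, and $\xi(a)=0$ implies $\Delta(a,\bar a;x)\le\nu$.

Taking $\nu=1$ imposes nothing and gives the setting of AGM's main theorem.

**Definition 1.** For $\alpha>0$ and $\mathfrak d\ge0$, an instance is *$(\alpha,\mathfrak d)$-similar* if every $\pi\in\Pi$ satisfies
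$$C(\pi)-C(\pi^*)\ge\alpha\big(R(\pi^*)-R(\pi)\big)-\mathfrak d .$$

Every instance is $(1,2)$-similar. Let $\mathcal I(\alpha,\mathfrak d,\nu)$ be the set of $(\alpha,\mathfrak d)$-similar instances with $K$ actions, $N$ policies and any $\epsilon$ that satisfy both assumptions.

Our upper and lower bounds use the same two functions:
$$G_\Lambda(n)=\sqrt{T\Lambda}+\nu T\sqrt{\frac{\Lambda}{n}},\qquad \Phi_\Lambda(n)=\min\left\{T,\ \frac{KT\Lambda}{n},\ \frac{G_\Lambda(n)+T\mathfrak d}{\alpha}\right\}.$$
Upper bounds take $\Lambda=L=\ln(NT)$, and lower bounds take $\Lambda=\ell=\ln(N/K)$. Since $L=\ell+\ln(KT)$, these have the same order whenever $N/K\ge(KT)^\gamma$ for a fixed $\gamma>0$.

**Theorem 1 (Lower bound).** There are absolute constants $c,\rho_0>0$ with the following property. Suppose that
$$K\ge4,\qquad N/K\ge\max\{\rho_0,\ln^5(KT)\},\qquad T\ge\ell. \tag{1}$$
Let $n\in[\ell,T]$, $\alpha\in(0,1]$ and $\nu\in[0,1]$. If a learner has $\mathrm{Reg}\le n$ throughout $\mathcal I(\alpha,0,\nu)$, then:

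(a) for every $\mathfrak d\ge0$, it has $\mathrm{Reg}\ge c\,\Phi_\ell(n)$ on some instance in $\mathcal I(\alpha,\mathfrak d,\nu)$;

(b) it has $\mathrm{Vio}=\mathrm{Reg}_c\ge c\,G_\ell(n)$ on some instance in $\mathcal I(\alpha,0,\nu)$.

The proof is in Appendix B. For comparison, the proof of AGM's lower bound concludes with $\mathrm{Reg}_c=\Omega(\min\{T\epsilon,T/\sqrt n\})$, using two actions and two policies. (Their theorem statement interchanges the two regrets.)

## 3 An Efficient and Optimal Algorithm

EFBO explores uniformly for $\Theta(T_0)$ rounds, which costs order $T_0$ in regret and yields reward accuracy $\sqrt{KL/T_0}$. For the same regret, an adaptive bandit algorithm can explore for $T_0^2/(KL)$ rounds and reach accuracy $KL/T_0$. We run such an algorithm inside the estimated feasible set. Its output then competes with the supervised policy in a two-armed bandit, whose cost does not depend on $K$.

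### 3.1 The Explore, Race, Reveal Algorithm

**Algorithm 1 (ERR).** The inputs are a budget $n\in[\sqrt T,T]$ and the tolerance $\nu$. Set $\hat C_0\equiv0$ and $\eta_0=1$. In epoch $j=0,1,\dots$, let
$$s_j=2^j,\qquad b_j=\big\lceil n\sqrt{s_j/T}\big\rceil,\qquad m_j=\min\big\{s_j,\lceil b_j^2/(KL)\rceil\big\}.$$
Let $\hat\pi_j$ minimize $\hat C_j$, put $\kappa_j=\epsilon+2\eta_j$, and let $\mathcal Q_j$ be the set of distributions $Q$ over $\Pi$ with $\hat C_j(Q)\le\hat C_j(\hat\pi_j)+\kappa_j$.

1. *Explore.* Run Explore$(\mathcal Q_j)$ for $m_j$ rounds, obtaining $\bar Q_j\in\mathcal Q_j$.
2. *Race.* Run Exp3 with the two arms $\bar Q_j$ and $\hat\pi_j$ for $s_j-m_j$ rounds.
3. *Reveal.* Play $a_0$ for $b_j$ rounds. Let $\hat C_{j+1}$ be the estimator (3) with $v=\nu$, and put $\eta_{j+1}=2\sqrt{L/s_j}+3\nu\sqrt{L/b_j}$.

The last epoch is shortened to end at round $T$.

**The exploration routine.** Explore$(\mathcal Q)$ starts from any $Q_0\in\mathcal Q$, such as $\hat\pi_j$. Stage $i=0,1,\dots$ lasts $k_i=4^iK\lceil L\rceil$ rounds and uses the rule
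$$\frac{Q_i(a|x)+\mu_i}{1+K\mu_i},\qquad \mu_i=\frac{2^{-i}}K.$$
Let $\hat{\mathbb E}_i$ denote the average over this stage, and let $\hat R_i(\pi)=\hat{\mathbb E}_i[r_t\mathbf 1\{a_t=\pi(x_t)\}/p_t(a_t|x_t)]$. With $\mu=\mu_{i+1}$, choose $Q_{i+1}\in\mathcal Q$ such that
$$\max_{P\in\mathcal Q}\langle\nabla F(Q_{i+1}),P-Q_{i+1}\rangle\le K\mu,\quad\text{where}\quad F(Q)=\hat R_i(Q)+\mu\,\hat{\mathbb E}_i\sum_a\ln\big(Q(a|x)+\mu\big). \tag{2}$$
The output is the distribution $Q_i$ in use in the last round.

**The constraint estimator.** Fix a threshold $v$. For each of the $s=s_j$ rounds of steps 1 and 2, put $y_t=\bar a_t$ if $\xi_t=1$ and $\Delta(a_t,\bar a_t)>v$, and put $y_t=a_t$ otherwise. Let $\bar p$ be the average of the rules used in these rounds.

For each of the $b=b_j$ revealing rounds $u$, draw $a'_u\sim\bar p(\cdot|x_u)$ without playing it. Put $y'_u=\bar a_u$ if $\Delta(a'_u,\bar a_u)>v$, and $y'_u=a'_u$ otherwise. Define
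$$\hat C(\pi)=\frac1s\sum_t\Delta(\pi(x_t),y_t)+\frac1b\sum_u\Big(\Delta(\pi(x_u),\bar a_u)-\Delta(\pi(x_u),y'_u)\Big). \tag{3}$$
This adapts AGM's doubly robust estimator. The threshold makes the correction computable without knowing how the user would have responded to $a'_u$.

### 3.2 Regret guarantee

**Theorem 2 (Main result).** Under Assumptions 1 and 2, ERR makes $O(T\ln^2T)$ oracle calls. Simultaneously for all $(\alpha,\mathfrak d)$ for which the instance is $(\alpha,\mathfrak d)$-similar,
$$\mathrm{Reg}=O\big(n+\Phi_L(n)\big),\qquad \mathrm{Vio}=O\big(n+G_L(n)\big).$$
The implied constants are absolute.

Appendix C proves this theorem and Corollary 1 below.

**Comparison with EFBO.** For $T_0\ge\sqrt T$ and any set of blending weights, the cumulative reward bound in AGM's Theorem 2 is at least of order
$$T_0+T\sqrt{\frac K{T_0}}+T\min\left\{\sqrt{\frac{KL}{T_0}}+\frac{KL}{T_0},\ \frac{\sqrt{L/T_0}+\mathfrak d}{\alpha}\right\}.$$
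This follows from $\frac{\mu X+(1-\mu)Y}{\mu+\alpha(1-\mu)}\ge\min\{X,Y/\alpha\}$. With $n=T_0$ and $\nu=1$, Theorem 2 gives the same constraint bound as theirs and a reward bound of order
$$T_0+T\min\left\{\frac{KL}{T_0},\ \frac{\sqrt{L/T_0}+\mathfrak d}{\alpha}\right\}.$$
Both square-root terms involving $K$ are gone.

**Minimax optimality.** Define
$$\mathfrak M_\Lambda=(\nu T)^{2/3}\Lambda^{1/3}+\min\left\{T,\ \sqrt{KT\Lambda},\ \Big(\frac{\nu T}{\alpha}\Big)^{2/3}\Lambda^{1/3}+\frac{\sqrt{T\Lambda}+T\mathfrak d}{\alpha}\right\}.$$

**Corollary 1.** For $\alpha\in(0,1]$, the minimax value of $\max\{\mathrm{Reg},\mathrm{Vio}\}$ over $\mathcal I(\alpha,\mathfrak d,\nu)$ is $O(\mathfrak M_L)$. Under (1), it is also $\Omega(\mathfrak M_\ell)$.

**Aligned signals.** For $\alpha=\nu=1$ and $\mathfrak d=0$, the rate is $T^{2/3}L^{1/3}$, with no dependence on $K$. AGM's display for this case contains the minimum of $K\ln T$ and $L$. Substituting their $T_0$ into their theorem gives the maximum, which is what our table reports.

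**Unrelated signals.** For $\alpha=1$ and $\mathfrak d=2$, the rate is $(\nu T)^{2/3}L^{1/3}+\sqrt{KTL}$, capped at $T$. AGM's Theorem 4 uses $\nu T^{3/4}$ revealing rounds in expectation, and the table includes their cost.

**Unknown alignment.** Let $\nu=1$. If $K\le(T/L)^{1/3}$, the choice $n=T^{2/3}L^{1/3}$ attains both preceding rates. If $(T/L)^{1/3}\ll K\ll T/L$ and $\ell\asymp L$, Theorem 1(a) shows that no learner attains both. Regret $n$ on aligned instances forces order $\min\{T,KTL/n\}$ on others, and ERR achieves this trade-off.

## 4 Adapting to an Unknown Tolerance

The bias of (3) is controlled by the probability of a silently accepted mistake,
$$h(v)=\Pr_{a\sim\bar p}\big(\xi(a)=0,\ \Delta(a,\bar a)>v\big).$$
This event is never observed. Its probability is nevertheless the difference of two observable probabilities, so step 3 supplies the estimate
$$\hat h(v)=\frac1{b_j}\sum_u\mathbf 1\{\Delta(a'_u,\bar a_u)>v\}-\frac1{s_j}\sum_t\mathbf 1\{\xi_t=1,\ \Delta(a_t,\bar a_t)>v\}.$$

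*Adaptive ERR* uses the $b_j$ revealing rounds only for this purpose. It selects the smallest $\hat v\in\{1/T,2/T,\dots,1\}$ with
$$\hat h(\hat v)\le\omega_j:=2\sqrt{(\ln T)/b_j}+2\sqrt{(\ln T)/s_j}.$$
Such a value exists because $\hat h(1)=0$. It then plays $b'_j=\lceil(\hat vs_j)^{2/3}L^{1/3}\rceil$ fresh revealing rounds and uses them in (3) with $v=\hat v$. It takes $\kappa_j=\epsilon$ throughout, so it never uses $\nu$.

**Theorem 3.** Let $\epsilon\in(0,1]$, and let $\Delta$ be symmetric and satisfy the triangle inequality. On every instance in $\mathcal I(\alpha,\mathfrak d,\nu)$ with these properties, Adaptive ERR makes $O(T\ln^2T)$ oracle calls and satisfies
$$\mathrm{Vio}=O(n+G'),\qquad \mathrm{Reg}=O\left(n+G'+\min\left\{\frac{KTL}{n}+\frac{G'}{\epsilon},\ \frac{G'+T\mathfrak d}{\alpha}\right\}\right),$$
where $G'=\sqrt{TL}+(\nu T)^{2/3}L^{1/3}+\nu T\sqrt{(\ln T)/n}$.

To assess this result we need lower bounds for a prescribed $\epsilon$.

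**Theorem 4.** Assume (1), fix $\epsilon\in[0,1/8]$, and consider only instances with this $\epsilon$. Let $n\in[\ell,T]$ and $\nu\in[0,1]$. For an absolute constant $c>0$:

(a) every learner has $\mathrm{Reg}\ge c\min\{T,\sqrt{KT\ell}\}$ on some instance with tolerance $0$ in which all policies are feasible;

(b) a learner with $\mathrm{Reg}\le n$ on all instances with tolerance $\nu$ has $\mathrm{Vio}\ge c\nu T\sqrt{\ell/n}-8n$ on one of them;

(c) a learner with $\mathrm{Reg}\le n$ on all instances with tolerance $0$ has $\mathrm{Vio}\ge\nu T/(24\sqrt n)-4n$ on some instance with tolerance $\nu$.

Both theorems are proved in Appendix D.

**The price of adaptation.** Fix $\epsilon\in(0,1/8]$, and suppose that (1) holds, $\ell\asymp L$ and $n\ge\sqrt{KTL}$. Among learners with regret $O(n)$ at tolerance $0$, the best bound on $\max\{\mathrm{Reg},\mathrm{Vio}\}$ at tolerance $\nu$ is
$$(\nu T)^{2/3}L^{1/3}+\nu T/\sqrt n,$$
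up to constants, an additive $O(n)$, and a factor $\sqrt{\ln T}$ in the last term. In particular, insisting on $\sqrt T$ regret for a strict user costs $T^{3/4}$ for a tolerant one.

## 5 Discussion

The two costs in CBUS add. Learning the constraint costs $(\nu T)^{2/3}L^{1/3}$, and learning the reward costs at most $\sqrt{KTL}$. In the minimax rate, similarity between the signals reduces only the second.

Some gaps remain. The bounds match up to constants only for large policy classes, since $L$ and $\ell$ can otherwise differ. Theorem 1 takes the worst case over $\epsilon$, so the joint dependence on $\epsilon$ and similarity is open. We do not know whether the factors $1/\epsilon$ and $\sqrt{\ln T}$ in Theorem 3 are necessary. We have not addressed AGM's active-learning result, which uses a separate margin condition.

## A Related work

*Efficient and constrained bandits.* Explore is a version of the algorithm of Agarwal et al. (2014), restricted to a convex set of distributions. Its variance analysis uses the sparsification idea of Dudík et al. (2011). Agrawal et al. (2016) extended that approach to knapsack constraints. Sarkar and Sinha (2026) and Ben Yahmed (2026) treat constraints under realizability. These constrained models reveal the cost of each chosen action, which CBUS does not.

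*Unequal regret guarantees.* The trade-off between regret $n$ against a favored arm and $KT/n$ against the others is due to Lattimore (2015). Marinov and Zimmert (2021) studied its contextual counterpart. AGM's notion of similarity comes from Zhang et al. (2019).

*Lower bounds.* Uniformly random advice with one planted expert appears in Kale (2014). Marinov and Zimmert combine a binary version with a default action, and their sharp stochastic bound applies to *proper* learners, which select a policy before seeing the context. Our construction builds on theirs. Lemma 1 adapts the classical truncated second-moment method to handle many actions and arbitrary learners.

For ordinary bandits with expert advice, Ito (2024) proved an $\Omega(\sqrt{KT\ln(N/K)})$ bound for proper learners. Chase et al. (2025) removed properness using an adaptive adversary and conjectured that an oblivious one suffices. Since our instances are i.i.d., Theorem 4(a) confirms this in the range (1).

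## B Proofs from Section 2

### B.1 The hard instances

**Environment.** Let $k=K-2$ and $M=N-1$. The actions are $1,\dots,k$, a default action $\diamond$, and $a_0$. A context consists of a type, *bandit* or *label* with equal probability, and a uniform vector $z\in[m]^M$. Here $m=k$ for bandit contexts and $m=2$ for label contexts. The policies are $\pi_0\equiv\diamond$ and $\pi_i(x)=z_i$ for $i\in[M]$.

For $a,y\in[m]$, put $\phi_m(a,y)=(m\mathbf 1\{a=y\}-1)/(m-1)$. This has mean zero when $y$ is uniform, and
$$|\phi_m|\le1,\qquad \phi_m^2=\frac1{m-1}+\frac{m-2}{m-1}\,\phi_m. \tag{4}$$

Given $\beta,\lambda,\sigma\in[0,1]$, define instances $P_0,\dots,P_M$ as follows.

- In a bandit context, $\Delta\equiv0$, $\bar a=\diamond$, and only $a_0$ reveals. Rewards are Bernoulli. Action $\diamond$ has mean $\frac12+\frac\beta4$. Action $a\in[k]$ has mean $\frac12$ under $P_0$ and $\frac12(1+\beta\phi_k(a,z_i))$ under $P_i$.
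- In a label context, $\Delta(a,a')=w\mathbf 1\{a\ne a'\}$. With $q=1/(3+\lambda)$, we have $\bar a=\diamond$ with probability $q(1+\lambda)$. Each $a\in\{1,2\}$ has probability $q$ under $P_0$ and $q(1+\sigma\phi_2(a,z_i))$ under $P_i$.

**The user.** There are two possible behaviors in label contexts. For a *quiet* user, $w=\nu$, only $a_0$ reveals, and every other action earns $1$. For a *vocal* user, $w=1$, and every action reveals and earns $0$. Both satisfy Assumptions 1 and 2.

**Policy values.** Put $\eta=wq\lambda/2\in[w\lambda/8,w\lambda/6]$. Under $P_0$, policy $\pi_0$ beats every other policy by $\beta/8$ in reward and by $\eta$ in loss. Since the coordinates of $z$ are independent, passing to $P_i$ changes only the values of $\pi_i$. Its reward rises by $\beta/4$ and its loss falls by $wq\sigma/2$.

Under each $P_i$, including $i=0$, policy $\pi_i$ maximizes the mean reward at every context. If $\sigma=2\lambda$, it also minimizes the mean loss at every context.

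### B.2 Detecting the planted policy

Let $B$ count the bandit contexts in which $a_t\in[k]$. Let $S$ count the label contexts in which $\bar a_t$ is observed.

**Lemma 1.** Assume (1) with $\rho_0$ sufficiently large. For any learner, let $E$ be an event, determined by its observations and internal randomness, on which
$$\frac{\beta^2B}{k-1}+\sigma^2S\le\frac\ell{64}. \tag{5}$$
Then $P_i(E)\ge P_0(E)-1/4$ for some $i\in[M]$.

*Proof.* Let $\mathcal F_t$ contain the learner's internal randomness and its observations through round $t$. The likelihood ratio of $P_i$ to $P_0$ on $\mathcal F_t$ is $Z_{i,t}=\prod_{s\le t}(1+u_{i,s})$, where:

- $u_{i,t}=\beta(2r_t-1)\phi_k(a_t,z_{t,i})$ in rounds counted by $B$;
- $u_{i,t}=\sigma\phi_2(\bar a_t,z_{t,i})$ in rounds counted by $S$ with $\bar a_t\ne\diamond$;
- $u_{i,t}=0$ otherwise.

Note that $\mathbb E_0[u_{i,t}\mid\mathcal F_{t-1},x_t,a_t]=0$.

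Let $\theta_t$ equal $\beta$ in rounds counted by $B$, $\sigma$ in rounds counted by $S$, and $0$ otherwise. It is determined by $(x_t,a_t)$. Let $m_t\in\{k,2\}$ be the alphabet size of $z_t$, and put $J_t=\sum_{s\le t}\theta_s^2/(m_s-1)$. Then $J_T$ is the left side of (5).

Set $\rho=N/K$ and $H=\rho^{1/8}$. Let $\tau_i$ be the first $t$ with $Z_{i,t}>H$ or $J_t>\ell/64$, and let $\tau_i=T$ if there is none. Define
$$W_{i,t}=Z_{i,t-1}\mathbf 1\{t\le\tau_i\}\in[0,H],\qquad Z_i^*=Z_{i,\tau_i}=1+\sum_tW_{i,t}u_{i,t}.$$
The weights $W_{i,t}$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E_0Z_i^*=1$.

*Step 1: no action correlates with the weighted advice.* Put
$$D_t=\max_{a\in[m_t]}\Big|\frac1M\sum_iW_{i,t}\,\phi_{m_t}(a,z_{t,i})\Big|\le H.$$
Condition on $\mathcal F_{t-1}$ and the context type, and write $\rho_t=M/m_t\ge\rho$. For fixed $a$, the summands are independent, centered and bounded by $H$. Their total variance is at most $2H^2\rho_t$. Bernstein's inequality at level $\rho_t^{3/4}$ and a union bound over $a$ give
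$$P_0\big(D_t>\rho^{-1/4}/m_t\big)\le2k\,e^{-\rho^{1/4}/5}.$$
Outside this event, $D_t\le1$ and $\theta_t^2D_t\le\rho^{-1/4}(J_t-J_{t-1})$. Moreover, $D_t=0$ once $J_{t-1}>\ell/64$, and the increments of $J$ are at most $1$. Hence
$$\zeta:=\mathbb E_0\sum_t\theta_t^2(D_t+D_t^2)\le2\rho^{-1/4}\Big(\frac\ell{64}+1\Big)+4kTH^2e^{-\rho^{1/4}/5}.$$
By (1), $kT\le e^{\rho^{1/5}}$. Thus $\zeta\to0$ as $\rho\to\infty$, uniformly in all other parameters.

*Step 2: the stopped mixture is close to $P_0$.* The increments of $\bar Z=M^{-1}\sum_iZ_i^*$ are martingale differences bounded in absolute value by $\theta_tD_t$. Therefore $\mathbb E_0(\bar Z-1)^2\le\zeta$.

*Step 3: large likelihood ratios carry little mass.* The inequality $(1+u)\ln(1+u)\le u+u^2$ gives
$$\mathbb E_0[Z_i^*\ln Z_i^*]\le\sum_t\mathbb E_0[W_{i,t}u_{i,t}^2].$$
By (4),
$$\frac1M\sum_iW_{i,t}u_{i,t}^2\le\frac1M\sum_iW_{i,t}(J_t-J_{t-1})+\theta_t^2D_t.$$
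Conditioning on $(\mathcal F_{t-1},x_t,a_t)$ shows that
$$\sum_t\mathbb E_0[W_{i,t}(J_t-J_{t-1})]=\mathbb E_0[Z_i^*J_{\tau_i}]\le\ell/64+1.$$
Using $y\ln y\ge-1$ and $\ln H=\ell/8$, we obtain
$$\frac1M\sum_i\mathbb E_0\big[Z_i^*\mathbf 1\{Z_i^*>H\}\big]\le\frac18+\frac{8(2+\zeta)}\ell.$$

On $E\cap\{Z_i^*\le H\}$ we have $\tau_i=T$. Consequently,
$$P_i(E)\ge\mathbb E_0[Z_i^*\mathbf 1_E]-\mathbb E_0\big[Z_i^*\mathbf 1\{Z_i^*>H\}\big].$$
The average of the right side over $i$ is at least $P_0(E)-\sqrt\zeta-\frac18-8(2+\zeta)/\ell$. This is at least $P_0(E)-\frac14$ when $\rho_0$ is large. ∎

### B.3 Proof of Theorem 1

Put $c_1=10^{-4}$ and take $\rho_0\ge e^{128}$, so that $T\ge128$. By Chebyshev's inequality, with probability at least $7/8$ both context types occur at least $3T/8$ times. Call this event $E_0$.

**Part (a).** Let $\psi=\max\{\nu\sqrt{\ell/n},\sqrt{\ell/T},\mathfrak d\}$. Take $\epsilon=1$ and
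$$\beta=c_1\min\{1,\ K\ell/n,\ \psi/\alpha\},$$
so that $\beta T\ge c_1\Phi_\ell(n)/3$. Choose the remaining parameters according to which term attains $\psi$.

| $\psi$ | User | $\lambda$ | $\sigma$ |
|---|---|---|---|
| $\nu\sqrt{\ell/n}$ | quiet | $\alpha\beta/\nu$ | $2\lambda$ |
| $\sqrt{\ell/T}$ | vocal | $\alpha\beta$ | $2\lambda$ |
| $\mathfrak d$ | vocal | $\alpha\beta$ | $0$ |

In each case $\pi^*=\pi_i$ under $P_i$, and $\alpha\beta/8\le\eta\le\alpha\beta/6$. Hence $P_0$ is $(\alpha,0)$-similar.

Now let $i\ge1$. In the first two cases, the reward and loss gaps under $P_i$ are $(\beta/8,\eta)$ or twice these, so $P_i$ is $(\alpha,0)$-similar. In the third case, reward gaps are at most $\beta/4$ and loss gaps are at least $-\eta$. Since $\alpha\beta\le\mathfrak d$, the instance is $(\alpha,\mathfrak d)$-similar. All the instances therefore belong to $\mathcal I(\alpha,\mathfrak d,\nu)$.

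If the regret under $P_0$ exceeds $\beta T/128$, we are done. Otherwise it is at most $n'=\min\{n,\beta T/128\}$. It is also at least the expectation of $Y=\beta B/4+S\,\mathbf 1\{\text{quiet}\}$. By Markov's inequality, $E=E_0\cap\{Y\le8n'\}$ has $P_0(E)\ge3/4$.

On $E$ we have $B\le T/4$. Since $k-1\ge K/4$, we also have
$$\frac{\beta^2B}{k-1}\le\frac{32\beta n}{k-1}\le128c_1\ell,\qquad \sigma^2S\le32c_1^2\ell.$$
The last inequality uses $S\le8n$ in the first case and $S\le T$ in the second. Thus (5) holds, and Lemma 1 gives an $i$ with $P_i(E)\ge1/2$.

On $E$, the learner plays $\diamond$ or $a_0$ in at least $T/8$ bandit contexts. Under $P_i$, each such play has mean reward at least $\beta/4$ below that of $\pi_i$, and no play has a negative gap. So $\mathrm{Reg}\ge\beta T/64$.

**Part (b).** Take $\epsilon=\beta=0$ and $\sigma=2\lambda$. Use the quiet user with $\lambda=c_1\sqrt{\ell/n}$ or the vocal user with $\lambda=c_1\sqrt{\ell/T}$, whichever gives the larger $w\lambda$. Then $\eta T\ge c_1G_\ell(n)/16$.

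All policies have equal reward, and $\pi^*=\pi_i$ minimizes the loss pointwise under $P_i$. Every instance is therefore $(\alpha,0)$-similar and has $\mathrm{Vio}=\mathrm{Reg}_c$.

Let $Y'$ count the label contexts with $a_t\ne\diamond$. Under $P_0$ we have $\mathrm{Vio}\ge2\eta\,\mathbb E_0Y'$, so we may assume $\mathbb E_0Y'\le T/64$. For the quiet user, $\mathbb E_0S\le\mathrm{Reg}\le n$.

Let $E$ be the intersection of $E_0$, $\{Y'\le T/8\}$ and, for the quiet user, $\{S\le8n\}$. Then $P_0(E)\ge5/8$, and (5) holds on $E$. Some $i$ therefore has $P_i(E)\ge3/8$. On $E$, the learner plays $\diamond$ in at least $T/4$ label contexts, each with excess mean loss $2\eta$ under $P_i$. Hence $\mathrm{Vio}\ge3\eta T/16$. ∎

## C Proofs from Section 3

### C.1 Exploration

Fix a set $\mathcal Q$ of the form used in Algorithm 1, with slack $\kappa>0$. Write $R_{\mathcal Q}=\max_{P\in\mathcal Q}R(P)$ and $g(P)=R_{\mathcal Q}-R(P)$.

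**Lemma 2.** Let $A=4200$ and $\varepsilon_t=2\sqrt{KL/t}$. If round $t\le T$ of Explore lies in stage $i$, its rule is within total variation $\varepsilon_t$ of $Q_i$ at every context. With probability at least $1-2/T$, we have $g(Q_i)\le A\varepsilon_t$ for all such $t$.

*Proof.* We have $t\le\frac43k_i$, so $2^{-i}\le\varepsilon_t$. The rule differs from $Q_i$ by at most $K\mu_i=2^{-i}$, which proves the first claim.

For the second claim, define
$$U_\mu(Q,P)=\mathbb E_x\sum_a\frac{\mu P(a|x)}{Q(a|x)+\mu},\qquad U_i(P)=U_{\mu_i}(Q_i,P).$$
We establish two deviation bounds for each completed stage $i$.

*Rewards.* A summand $X$ of $\hat R_i(\pi)$ has mean $R(\pi)$, lies in $[0,2/\mu_i]$, and satisfies $\mathbb EX^2\le2U_i(\pi)/\mu_i$. Apply the exponential Markov inequality with parameters $\pm\mu_i/64$, using $e^y\le1+y+y^2$ for $|y|\le1$. Take a union bound over $\Pi$, noting that $\ln(2NT^2)\le2L$, and extend by linearity. With probability at least $1-T^{-2}$,
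$$|\hat R_i(P)-R(P)|\le U_i(P)/32+128\cdot2^{-i}\quad\text{for all }P. \tag{6}$$

*Variances.* Let $\mu=\mu_{i+1}$, let $d=1/\mu$, which is an integer, and let $\hat U_\mu$ be the empirical version of $U_\mu$ on stage $i$.

A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Thus $\mathbb EX\le2\hat{\mathbb E}_iX+2\ln(1/\delta)/k_i$ with probability at least $1-\delta$. Apply this to the at most $N^{d+1}$ pairs $(\tilde Q,\pi)$ in which $\tilde Q$ is an average of $d$ point masses. With probability at least $1-T^{-2}$, all of them satisfy
$$U_\mu(\tilde Q,\pi)\le2\hat U_\mu(\tilde Q,\pi)+4dL/k_i.$$

Given any $Q$, let $\tilde Q$ be the empirical distribution of $d$ draws from it. If $y=Q(a|x)$, then $V=d\,\tilde Q(a|x)$ is binomial with parameters $(d,y)$, and
$$\frac1{1+dy}\le\mathbb E\frac1{1+V}\le\min\Big\{1,\frac1{dy}\Big\}\le\frac2{1+dy}.$$
Averaging the preceding bound over $\tilde Q$ therefore yields
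$$U_\mu(Q,P)\le4\hat U_\mu(Q,P)+8\cdot2^{-i}\quad\text{for all }Q,P. \tag{7}$$

*Induction.* With probability at least $1-2/T$, both (6) and (7) hold in every completed stage. We claim that then
$$U_i(P)+g(Q_i)\le8g(P)+A2^{-i}\quad\text{for all }P\in\mathcal Q. \tag{8}$$
For $i=0$ the left side is at most $2$.

Assume (8), and write $Q=Q_{i+1}$. The inner product in (2) equals
$$\hat R_i(P)-\hat R_i(Q)+\hat U_\mu(Q,P)-\hat U_\mu(Q,Q).$$
Since $\hat U_\mu(Q,Q)\le K\mu=2^{-i-1}$, conditions (2) and (7) give
$$U_{i+1}(P)\le4\big(\hat R_i(Q)-\hat R_i(P)\big)+12\cdot2^{-i}.$$
By (6) and (8), the estimation error at any $P\in\mathcal Q$ is at most $g(P)/4+(A/32+128)2^{-i}$. Applying this to both $P$ and $Q$ gives
$$U_{i+1}(P)\le5g(P)-3g(Q)+(A/4+1036)2^{-i}.$$
As $A/4+1036\le A/2$ and $g\ge0$ on $\mathcal Q$, this proves (8) for $i+1$. Taking $P$ with $g(P)=0$ completes the proof. ∎

**Lemma 3.** A solution of (2) can be computed with $O(k_i\ln^2T)$ oracle calls.

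*Proof.* We first approximately maximize over $\mathcal Q$ a linear function $f$ of the oracle's form, with values in $[0,f_{\max}]$. Let $e(\pi)=\hat C(\pi)-\min\hat C$, and let $\pi_\lambda$ maximize $f-\lambda e$. Each $\pi_\lambda$ costs one oracle call.

If the maximizer at $\lambda=0$ has $e\le\kappa$, return it. Otherwise, observe that the maximizer at $\lambda=f_{\max}/\kappa$ has $e\le\kappa$. Bisection maintains $\lambda<\lambda'$ with $e(\pi_\lambda)>\kappa\ge e(\pi_{\lambda'})$. Let $P$ be the mixture of these two policies with $e(P)=\kappa$.

Every $P'\in\mathcal Q$ satisfies $f(P')\le f(\pi_\lambda)+\lambda(\kappa-e(\pi_\lambda))$, and likewise for $\lambda'$. Averaging with the weights of $P$ gives $f(P')\le f(P)+(\lambda'-\lambda)\kappa$. After $l$ bisections the error is at most $f_{\max}2^{-l}$.

We use this for $f=\hat R_i$ and $f=\hat R_i+\hat U_\mu(Q,\cdot)$. In both cases $f_{\max}\le1+1/\mu=O(T)$, so accuracy $K\mu/2$ takes $O(\ln T)$ calls.

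Now run the Frank–Wolfe method, starting from a $K\mu/2$-approximate maximizer of $\hat R_i$. At the current $Q$, find a $K\mu/2$-approximate maximizer $P$ of $\langle\nabla F(Q),P-Q\rangle$. If its value is at most $K\mu/2$, then (2) holds. Otherwise move to $Q+\frac{K\mu^2}{4}(P-Q)$.

The second derivative of $F$ along the segment from $Q$ to $P$ is at least $-2/\mu$, so each move gains at least $K^2\mu^3/16$. The initial suboptimality is at most $K\mu(\frac12+\ln(1+1/\mu))$. Since $1/(K\mu^2)\le4k_i$, there are $O(k_i\ln T)$ moves. ∎

### C.2 Constraint estimation

**Lemma 4.** Under Assumptions 1 and 2, suppose that $v=1$, or that $\Delta$ is symmetric and satisfies the triangle inequality. Let $h$ be as in Section 4. With probability at least $1-T^{-2}$, the estimator (3) satisfies
$$\max_\pi|\hat C(\pi)-C(\pi)|\le2\sqrt{L/s}+3v\sqrt{L/b}+\nu h(v).$$
The bound holds with probability at least $1-1/T$ if $b$ and $v\in\{1/T,\dots,1\}$ are chosen from the data preceding the $b$ revealing rounds.

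*Proof.* For a fresh round with $a\sim\bar p$, define $y$ and $y'$ by the two rules preceding (3). They can differ only if $\xi(a)=0$ and $\Delta(a,\bar a)>v$, in which case they are within distance $\nu$. Hence
$$\big|\mathbb E\Delta(\pi(x),y)-\mathbb E\Delta(\pi(x),y')\big|\le\nu h(v).$$

The conditional mean of a term in the first sum of (3) is linear in $p_t$. These means therefore average to $\mathbb E\Delta(\pi(x),y)$. By the Azuma–Hoeffding inequality, the first average is within $2\sqrt{L/s}$ of this value for all $\pi$, except with probability $T^{-2}/2$.

Given the earlier data, the terms in the second sum are i.i.d., lie in $[-v,v]$, and have mean $C(\pi)-\mathbb E\Delta(\pi(x),y')$. By Hoeffding's inequality, their average deviates by at most $3v\sqrt{L/b}$ for all $\pi$, except with probability $T^{-2}/2$.

Adding the three errors proves the first claim. For the second, take a union bound over the grid in the Azuma–Hoeffding step. ∎

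### C.3 Proof of Theorem 2

We first bound the cost of steps 1 and 2 of epoch $j$, conditionally on the earlier epochs. Put
$$\Gamma_j=[R(\pi^*)-R_{\mathcal Q_j}]_+,\qquad \Gamma'_j=[R(\pi^*)-R(\hat\pi_j)]_+\ge\Gamma_j.$$
We claim that the expected regret and violation of these steps are at most, respectively,
$$O(b_j)+s_j\min\Big\{\Gamma_j+\frac{2AKL}{b_j},\ \Gamma'_j\Big\}\quad\text{and}\quad O(b_j)+s_j\max_{Q\in\mathcal Q_j}[C(Q)-C_{\min}-\epsilon]_+ . \tag{9}$$

If $m_j=1$, step 1 costs at most $1$. Otherwise $m_j\le2b_j^2/(KL)$, so $\sum_{t\le m_j}\varepsilon_t\le6b_j$. By Lemma 2, step 1 has expected regret at most $m_j\Gamma_j+O(b_j)$, and its departures from $\mathcal Q_j$ add $O(b_j)$ to the violation.

If step 2 is nonempty, then $m_j\ge b_j^2/(KL)$. Lemma 2 gives $R(\bar Q_j)\ge R_{\mathcal Q_j}-2AKL/b_j$ with probability at least $1-2/T$. For two arms and rewards in $[0,1]$, Exp3 tuned to a horizon $s$ has expected regret at most $4\sqrt s$ against either arm (Auer et al., 2002, Corollary 3.2). Here $\sqrt{s_j}\le b_j$, and all rules used in step 2 lie in the convex set $\mathcal Q_j$. This proves (9), also for a shortened epoch.

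Since $h(\nu)=0$, Lemma 4 gives $\max_\pi|\hat C_j(\pi)-C(\pi)|\le\eta_j$ except with probability $T^{-2}$. The exceptions contribute $O(1)$ in total. When the estimate is accurate,
$$\pi^*\in\mathcal Q_j,\qquad C(\hat\pi_j)\le C_{\min}+2\eta_j,\qquad \max_{Q\in\mathcal Q_j}C(Q)\le C_{\min}+\epsilon+4\eta_j.$$
Thus $\Gamma_j=0$, and similarity gives $\Gamma'_j\le(2\eta_j+\mathfrak d)/\alpha$.

Step 3 adds at most $b_j$ to each measure. Every epoch that starts has $s_j\le T$, so summing geometric series gives
$$\sum_js_j\le2T,\qquad\sum_jb_j=O(n),\qquad\sum_j\frac{s_j}{b_j}=O\Big(\frac Tn\Big),\qquad\sum_js_j\eta_j=O(G_L(n)).$$
Together with (9) and $\mathrm{Reg}\le T$, these prove both bounds. The completed stages have total length at most $T$, so Lemma 3 gives the oracle count. ∎

### C.4 Proof of Corollary 1

The upper bound is trivial if $\mathfrak M_L\ge T$. Otherwise take $n=\mathfrak M_L\ge\sqrt{TL}$. Then $G_L(n)\le n$ and $\Phi_L(n)\le n$, so Theorem 2 gives the claim.

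For the lower bound, let $W\le T$ be a learner's worst-case value, and put $n=\max\{W,\ell\}$. Theorem 1 gives
$$n\ge W\ge c\max\{\Phi_\ell(n),G_\ell(n)\}.$$
Since $G_\ell(n)\ge\ell$, we have $W=\Omega(n)$. Solving $n\ge cG_\ell(n)$ gives $n=\Omega((\nu T)^{2/3}\ell^{1/3})$. Solving $n\ge c\Phi_\ell(n)$, for whichever term attains the minimum in $\Phi_\ell(n)$, gives the corresponding term of the minimum in $\mathfrak M_\ell$. ∎

## D Proofs from Section 4

### D.1 Proof of Theorem 3

Apply Hoeffding's inequality to the first average in $\hat h$ and the Azuma–Hoeffding inequality to the second. With probability $1-O(1/T)$, we have $|\hat h-h|\le\omega_j$ on the whole grid. Since $h(v)=0$ for $v\ge\nu$, it follows that $\hat v\le\nu+1/T$ and $h(\hat v)\le2\omega_j$.

By Lemma 4, with probability $1-O(1/T)$ the error of $\hat C_{j+1}$ is then at most
$$\eta'_{j+1}=2\sqrt{L/s_j}+3(\nu+1/T)^{2/3}(L/s_j)^{1/3}+2\nu\omega_j.$$
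Put $\eta'_0=1$. Geometric sums give $\sum_js_j\eta'_j=O(G')$ and, on these events, $\sum_jb'_j=O(G')$. The failure events contribute $O(\ln T)$ in expectation.

Suppose that $\hat C_j$ has error at most $\eta'_j$. Every $Q\in\mathcal Q_j$ then satisfies $C(Q)\le C_{\min}+\epsilon+2\eta'_j$, and $\Gamma'_j\le(2\eta'_j+\mathfrak d)/\alpha$ as before.

Also, $\hat C_j(\pi^*)-\hat C_j(\hat\pi_j)\le\epsilon+2\eta'_j$. Mixing $\pi^*$ with weight $2\eta'_j/(\epsilon+2\eta'_j)$ on $\hat\pi_j$ therefore gives a member of $\mathcal Q_j$, so $\Gamma_j\le2\eta'_j/\epsilon$.

The proof of (9) holds for any positive slack. Summing (9) and adding the revealing rounds proves the bounds, and Lemma 3 again gives the oracle count. ∎

### D.2 Proof of Theorem 4

**Part (a).** Use the vocal user with $\lambda=\sigma=0$. The tolerance is $0$, and all policies have equal loss. Put $n_0=\min\{T,\sqrt{KT\ell}\}$ and $\beta=c_1\min\{1,K\ell/n_0\}$, so that $\beta T=c_1n_0$. Either the regret under $P_0$ exceeds $\beta T/128$, or the argument for Theorem 1(a), with $n_0$ in place of $n$, gives an instance with regret at least $\beta T/64$.

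For the remaining parts we introduce an *offset context* with parameter $\delta\le1/4$. Its loss is $\mathbf 1\{a\ne a'\}$. The desired action is $\diamond$ with probability $\frac12-\delta$ and $1$ otherwise. The user reveals unless $a=\bar a=\diamond$, and the reward is $1-\xi$. Policy $\pi_0$ plays $\diamond$, and all other policies play $1$. In this context, $\diamond$ earns at least $1/4$ more on average than any other action, while its mean loss exceeds the minimum by $2\delta$.

**Part (b).** We may assume $\nu>0$. In Appendix B.1, use the quiet user with $\lambda=c_1\sqrt{\ell/n}$ and $\sigma=2\lambda$. Replace the bandit contexts by the offset context with $\delta=\epsilon+\eta$. Its feedback has the same law in all instances, so the proof of Lemma 1 applies with $\beta=0$.

Under $P_0$ we have $C(\pi_0)=C_{\min}+\epsilon$, so $\pi^*=\pi_0$. Let
$$X=\sum_t\Pr_{p_t}(\text{offset context},\ a\ne\diamond).$$
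Then $\mathbb E_0[X/4+S]\le n$. By Markov's inequality and Lemma 1, the event $E=\{X/4+S\le8n\}$ has $P_i(E)\ge1/2$ for some $i$.

Under $P_i$, policy $\pi_i$ minimizes the loss pointwise. Counting only the offset contexts gives
$$\sum_t\big(C(p_t)-C_{\min}-\epsilon\big)\ge(\delta-\epsilon)T-2\delta X\ge\eta T-16n\quad\text{on }E.$$
Thus $\mathrm{Vio}\ge\eta T/2-8n$, where $\eta\ge\nu\lambda/8$.

**Part (c).** Let $\gamma=1/(24\sqrt n)$. With probability $1/2$, use the offset context with $\delta=\epsilon+\nu\gamma$. Otherwise use a second context with loss $\nu\mathbf 1\{a\ne a'\}$, desired action in $\{\diamond,1\}$, and reward $1-\xi$. There, $\pi_0$ plays $\diamond$, the other policies play $1$, and every action other than $\diamond$ reveals. The other policies can be made distinct on contexts of probability zero.

Two instances differ only in the second context.

- Under $P$, we have $\bar a=\diamond$ with probability $\frac12+\gamma$. The user accepts $\diamond$ exactly when it is desired, so the tolerance is $0$.
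- Under $P'$, we have $\bar a=\diamond$ with probability $\frac12-\gamma$. The user accepts $\diamond$ when it is desired, and otherwise accepts it with probability $2\gamma/(\frac12+\gamma)$. The tolerance is $\nu$.

Playing $\diamond$ produces identically distributed feedback in the two instances. The gap $C(\pi_0)-C_{\min}$ equals $\epsilon$ under $P$ and $\epsilon+2\nu\gamma$ under $P'$.

Let $X=\sum_t\Pr_{p_t}(a\ne\diamond)$. Under $P$ we have $\pi^*=\pi_0$, so $\mathbb E_PX\le4n$. The chain rule bounds the relative entropy between the two laws of the history by
$$4n\cdot\mathrm{kl}\big(\tfrac12+\gamma,\tfrac12-\gamma\big)\le68n\gamma^2<\tfrac18.$$
The Markov and Pinsker inequalities now give $P'(X\le16n)\ge1/2$.

Under $P'$, departing from $\diamond$ lowers the mean loss by at most $2\delta\le1/2$ in either context. On $\{X\le16n\}$, the total violation is therefore at least $2\nu\gamma T-8n$. Hence $\mathrm{Vio}\ge\nu\gamma T-4n$. ∎
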